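# How much can be trimmed for free? Data driven trimming of bounded Lipschitz convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trimming for bounded Lipschitz convex losses on convex subsets of a Euclidean unit ball of arbitrary dimension, and determine how its worst-case cost depends on the trimming level $\alpha$. Write $\Lambda=\ln(e/\alpha)$. Under a linear penalty on the level, a data driven rule satisfies an oracle inequality with leading constant one and remainder of order $n^{-1/2}+(\alpha^2\Lambda/n)^{1/3}$. For penalty slopes in $[1/4,3/4]$, this remainder is optimal at every level. At a prescribed level $\alpha\le1/4$, the minimax rate is $n^{-1/2}+(\alpha^3\Lambda/n)^{1/4}$. Multiplying both that level and the oracle risk by $1+\sqrt{\alpha\Lambda}$ restores the rate $n^{-1/2}$. The estimators fit untrimmed data and then undo the influence of a few guessed outliers. For small $\alpha$ and $\varepsilon/\alpha$, this method computes $\varepsilon$-optimal trimming weights with $\alpha^{-O(\alpha^2/\varepsilon^2)}$ convex fits, and the order of the exponent is optimal among methods that access the losses through such fits.

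## 1 Introduction

Let $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent labelled observations with law $P$. A classifier is usually indexed by a vector $w$ and fitted with a loss $\ell(w,z)$ that is convex in $w$. If the loss is Lipschitz and $w$ ranges over a bounded convex set, the best expected loss can be attained up to $O(n^{-1/2})$ in any dimension, by solving one convex program [16].

A small group of atypical observations can pull such a fit away from the rule that suits the others. Trimming addresses this by judging each rule on the fraction $1-\alpha$ of the data that it fits best. It underlies least trimmed squares [15] and its high dimensional extensions [19]. Charging a fixed price for each discarded point leads to truncated losses, such as the truncated hinge loss [18].

Agulló Antolín, del Barrio and Loubes [1] proposed selecting the trimming level together with the classifier, and proved oracle inequalities for the $0$–$1$ loss. They left open a version for convex losses, with a feasible computation of the weights and control of the resulting error.

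Both parts of that problem are delicate, because a trimmed convex risk is not convex. Lee, Park and Shin [13] bound the excess trimmed risk by Rademacher averages. This gives the rate $n^{-1/2}$ for binary linear classifiers with bounded features and a Lipschitz loss. For general convex losses, however, these averages can be of constant order when the dimension is of order $n$ [9, 16]. The arguments that bypass them [5, 16] use convexity of the risk. Results on contaminated samples, such as [10], concern a different target, the untrimmed risk under a clean distribution. On the computational side, exact minimization of a sum of truncated convex functions is NP-hard [2].

We treat both parts for bounded Lipschitz convex losses in arbitrary dimension. To choose a level, one needs to know how the estimation error depends on it. We find this dependence up to absolute constants, logarithms included.

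* At a prescribed level $\alpha\le1/4$, trimming preserves the rate $n^{-1/2}$ exactly when $\alpha=O((n\ln n)^{-1/3})$. At larger levels in this range, the rate returns if the level and the oracle risk may both be increased by a relative amount of order $\sqrt{\alpha\ln(e/\alpha)}$. No smaller order suffices.
* When the level is selected under a linear penalty, the rate $n^{-1/2}$ persists up to oracle levels of order $n^{-1/4}(\ln n)^{-1/2}$. One rule adapts to all levels. Its remainder is optimal for penalty slopes in $[1/4,3/4]$.
* For small $\alpha$ and $\varepsilon/\alpha$, the logarithm of the number of convex fits needed to compute $\varepsilon$-optimal weights is of order $\alpha^2\ln(1/\alpha)/\varepsilon^2$.

All lower bounds are worst cases over convex losses.

The main idea is to avoid identifying the outliers. We fit all the observations, then push the fit along the gradient of one guessed outlier. About $\alpha^2/\varepsilon^2$ guesses cancel the influence of all the outliers up to $\varepsilon$. The same recursion gives an algorithm, a short list of candidate rules, and an entropy bound for nearly optimal rules.

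Several ingredients are borrowed. The recursion is a form of forward–backward splitting [8]. Its sample version uses the stability of proximal fits [4, 16, 17]. For large-margin halfspaces, guessing a few examples gives running times of a similar form [6]. We subtract the linearization at the untrimmed optimum as in [5], and our entropy bound uses Gaussian perturbation [14] and soft thresholding [7]. The lower bounds combine Feldman's convex bumps [9] with distributions that have a hidden set of light points, as in [11].

Section 2 introduces trimmed convex risks and the list of candidates. Section 3 states the theorems and applies them to multiclass linear classifiers. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Partial classification with convex losses

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $Pf=\int f\,dP$. A subscript $n$ on a risk means that $P$ is replaced by the empirical measure $P_n$. For $0<a\le1$, put $\Lambda(a)=\ln(e/a)$, so that $a\Lambda(a)\le1$.

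**Definition 2.1.** A *convex problem* consists of a measurable space $\mathcal Z$, a nonempty compact convex subset $W$ of the unit ball of some $\mathbb R^d$, and a loss $\ell:W\times\mathcal Z\to[0,1]$. The loss is measurable in $z$, and convex and $1$-Lipschitz in $w$. We write $\ell_w=\ell(w,\cdot)$.

As in [1], let $\mathcal R_\alpha(P)$ be the set of probabilities $Q\ll P$ with $dQ/dP\le1/(1-\alpha)$. Their densities are the functions $(1-\tau)/(1-\alpha)$, where $\tau:\mathcal Z\to[0,1]$ and $P\tau=\alpha$. The symbol $\tau$ always denotes a measurable function with values in $[0,1]$.

**Definition 2.2.** The *trimmed risk* and the *retained loss* of $w$ are
$$R_\alpha(w)=\min_{Q\in\mathcal R_\alpha(P)}Q\ell_w,\qquad T_\alpha(w)=\min_{P\tau\le\alpha}P[(1-\tau)\ell_w].$$
Thus $T_\alpha=(1-\alpha)R_\alpha$ for $\alpha<1$, and $T_\alpha=0$ for $\alpha\ge1$. Given a price $\lambda\in(0,1)$, set
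$$\Gamma(w,\alpha)=T_\alpha(w)+\lambda\alpha,\qquad \Gamma_a(w)=\min_{0\le\alpha\le a}\Gamma(w,\alpha).$$
A star denotes the minimum over $W$, as in $R_\alpha^*$, $T_\alpha^*$ and $\Gamma_a^*$.

The criterion of [1] has the form $R_\alpha(w)+b/(1-\alpha)$. It is at most $\lambda$ exactly when $\Gamma(w,\alpha)\le\lambda-b$. Hence, over a given range of levels, the two criteria have the same minimizers when $\lambda$ is the optimal value of the first.

The identity $R_\alpha=(R-\alpha)_+/(1-\alpha)$, proved in [1] for the $0$–$1$ loss, extends by integration over thresholds.

**Proposition 2.1.** Let $S_w(t)=P(\ell_w>t)$. For $\alpha,a\ge0$,
$$T_\alpha(w)=\int_0^\infty(S_w(t)-\alpha)_+\,dt,\tag{1}$$
$$\Gamma_a(w)=\int_0^\lambda S_w(t)\,dt+\int_\lambda^\infty(S_w(t)-a)_+\,dt.\tag{2}$$
The minimum defining $\Gamma_a(w)$ is attained at $\min\{a,S_w(\lambda)\}$. In particular, $\Gamma_1(w)=P\min(\ell_w,\lambda)$.

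We adopt two conventions for the statistical upper bounds. First, our estimators split the sample into at most four parts. We describe them with independent samples of size $n$ each, which changes only constants.

Second, we take $\ell$ to be continuously differentiable in $w$, with $\|\nabla\ell\|\le1$. To arrange this, extend it to $\mathbb R^d$ by $\min_{v\in W}\{\ell(v,z)+\|w-v\|\}$ and take the Moreau envelope with parameter $1/n$. The result is again a convex problem, and all the criteria above change by at most $1/n$.

Our basic recursion starts from $u_1=0$ and reads
$$w_t=\operatorname*{arg\,min}_{w\in W}\Big\{F_t(w)+\frac{\|w-u_t\|^2}{2\eta}\Big\},\qquad u_{t+1}=w_t+\eta v_t.\tag{3}$$
Here $F_t$ is an untrimmed average loss. The vector $v_t$ is the gradient at $w_t$ of one guessed outlier, multiplied by the proportion of outliers. The error of the recursion depends only on the size of $v_t$, which is small when there are few outliers. Trying all guesses gives the following list.

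**Proposition 2.2.** Let $0<a\le1$ and $\varepsilon\ge2/\sqrt n$. From $n$ observations one can construct a finite set $\mathcal C=\mathcal C(a,\varepsilon)\subset W$ with
$$\ln|\mathcal C|\le 8a^2\Lambda(a)/\varepsilon^2$$
such that, for every $P$, every $w\in W$ and every $\tau$ with $P\tau\le a$,
$$E\min_{w'\in\mathcal C}P[(1-\tau)\ell_{w'}]\le P[(1-\tau)\ell_w]+4\varepsilon.$$

## 3 Optimal selection of trimming levels for convex losses

### 3.1 Main results

We begin with a prescribed level $\alpha$, allowing a relative slack $\theta\ge0$. The estimator builds $\mathcal C(\alpha,\varepsilon)$ from one sample and minimizes $T_{n,\alpha}$ over it on a second sample. The value of $\varepsilon$, given in the proof, depends only on $n,\alpha,\theta$.

**Theorem 3.1.** Let $n\ge1$, $0<\alpha\le1/4$ and $0\le\theta\le1$. With $1/0=\infty$, put
$$\psi_n(\alpha,\theta)=\frac1{\sqrt n}+\min\left\{\Big(\frac{\alpha^3\Lambda(\alpha)}n\Big)^{1/4},\ \frac1\theta\sqrt{\frac{\alpha\Lambda(\alpha)}n}\right\}.$$

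(a) For every convex problem there is an estimator $\hat w$ such that, for all $P$,
$$E\,R_{(1+\theta)\alpha}(\hat w)\le(1+\theta)R_\alpha^*+C\psi_n(\alpha,\theta).$$

(b) There is a convex problem with $d\le Cn$ in which, for every estimator $\hat w$, some $P$ satisfies
$$R_\alpha^*=0\qquad\text{and}\qquad E\,R_{(1+\theta)\alpha}(\hat w)\ge c\,\psi_n(\alpha,\theta).$$

The case $\theta=0$ gives the minimax excess trimmed risk. The choice $\theta=\sqrt{\alpha\Lambda(\alpha)}$ gives the rate $n^{-1/2}$, at the cost of trimming an additional proportion $\alpha^{3/2}\sqrt{\Lambda(\alpha)}$.

We now let the data choose the level. Put
$$\phi_n(\alpha)=\frac1{\sqrt n}+\Big(\frac{\alpha^2\Lambda(\alpha)}n\Big)^{1/3},\qquad \phi_n(0)=\frac1{\sqrt n}.$$
Let $\mathcal A$ be the grid $1,\frac14,\frac1{16},\dots$, ending with its first element $a$ such that $a^2\Lambda(a)\le n^{-1/2}$. The procedure uses a separate sample for each of four steps.

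1. For each $a\in\mathcal A$, build $\mathcal C(a,2\phi_n(a))$.
2. Let $\hat w_a$ minimize $\Gamma_{n,a}$ over this list.
3. Let $\hat a$ minimize $\Gamma_{n,1}(\hat w_a)+\phi_n(a)$ over $\mathcal A$, and set $\hat w=\hat w_{\hat a}$.
4. Set $\hat\alpha=P_n(\ell_{\hat w}>\lambda)$.

**Theorem 3.2.**

(a) For every convex problem, every $\lambda\in(0,1)$ and every $P$,
$$E\big[T_{\hat\alpha}(\hat w)+\lambda\hat\alpha\big]\le\inf_{w\in W,\ 0\le\alpha\le1}\big\{T_\alpha(w)+\lambda\alpha+C\phi_n(\alpha)\big\}.$$

(b) Let $n\ge1$, $\lambda\in[1/4,3/4]$ and $0<\alpha\le1$. There is a convex problem with $d\le Cn$ with the following property. For every estimator $(\hat w,\hat\alpha)$, there is a $P$ under which $\Gamma$ attains its minimum $\Gamma_1^*$ at a level at most $\alpha$, and
$$E\,\Gamma(\hat w,\hat\alpha)\ge\Gamma_1^*+c\,\phi_n(\alpha).$$

The estimator in (b) may know $\alpha$, so adaptation to the level costs only a constant factor. Applying Theorem 3.1 with $\theta=0$ at the oracle level would give the remainder $\psi_n(\alpha,0)$. This is of larger order than $\phi_n(\alpha)$ once $\alpha\gg(n\ln n)^{-1/3}$.

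### 3.2 Computing the weights

Fix observations $z_1,\dots,z_n$. For a given $w$, optimal trimming weights are found by sorting the losses. The task is therefore to minimize $T_{n,\alpha}$ over $W$.

A *convex fit* takes weights $c_i\ge0$ and a proper, lower semicontinuous function $\Omega:W\to\mathbb R\cup\{\infty\}$ that is strictly convex on its convex domain. It returns the minimizer of $\sum_ic_i\ell(w,z_i)+\Omega(w)$ and the germs of all the losses at that point. These include their values and subdifferentials. A *fitting algorithm* knows $W$ and learns about the losses only through convex fits, which it may choose adaptively and at random. Gradient methods, proximal methods and iterative reweighting with a ridge penalty are examples.

**Theorem 3.3.**

(a) Let $\alpha,\varepsilon,\delta\in(0,1)$ and $m=\lceil4\alpha^2/\varepsilon^2\rceil$. For every convex problem and every sample, there is a fitting algorithm, not depending on the sample, that uses
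$$(m+1)\big\lceil2\alpha^{-m}\ln(1/\delta)\big\rceil$$
fits and, with probability at least $1-\delta$, returns $w$ with $T_{n,\alpha}(w)\le T_{n,\alpha}^*+\varepsilon$.

(b) Let $0<\alpha\le\beta\le1/32$ and $0<\varepsilon\le\alpha/130$. Suppose a fitting algorithm uses at most $N$ fits. Suppose also that, for every convex problem and every sample with $T_{n,\alpha}^*=0$, it returns $w$ with $T_{n,\beta}(w)\le\varepsilon$ with probability at least $1/2$. Then
$$N+1\ge c\,(\alpha/\beta)\,\beta^{-c\alpha^2/\varepsilon^2}.$$

The untrimmed minimizer always has excess retained loss at most $\alpha$. Part (a) reduces this to any fixed fraction of $\alpha$ with a number of fits polynomial in $1/\alpha$, whatever $n$ and $d$. Part (b) with $\beta=\alpha$ shows that the exponent has the right order when $\varepsilon/\alpha$ is small. The exponential dependence on $\alpha^2/\varepsilon^2$ remains even if the algorithm may discard a fixed proportion $1/32$ of the data.

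### 3.3 Example

Let the labels range over a finite set of any size, and let $\Psi(x,y)$ be features of norm at most $1/2$. The classifier $g_w$ predicts a label maximizing $\langle w,\Psi(x,y)\rangle$. For a margin $\gamma\in(0,1]$, the multiclass hinge loss
$$\ell(w,(y,x))=\tfrac12\max_{y'}\big\{\gamma 1_{\{y'\ne y\}}+\langle w,\Psi(x,y')-\Psi(x,y)\rangle\big\}$$
defines a convex problem.

A misclassified observation has loss at least $\gamma/2$. By (1), the trimmed classification error of [1] therefore satisfies
$$\frac{(P(g_w(X)\ne Y)-\alpha)_+}{1-\alpha}\le\frac2\gamma R_\alpha(w).$$
With $\lambda=\gamma/2$, Theorem 3.2 gives
$$E\,P(g_{\hat w}(X)\ne Y)\le\inf_{w,\alpha}\Big\{\alpha+\frac2\gamma T_\alpha(w)+\frac C\gamma\phi_n(\alpha)\Big\}.$$
A trimmed observation counts here as one error, however large its hinge loss. The bound involves neither the dimension nor the number of labels.

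The losses in our lower bounds are nonnegative maxima of finitely many affine functions with bounded coefficients. After appending a constant coordinate to $w$ and rescaling, they become multiclass hinge losses with a small constant margin and sufficiently many labels. The lower bounds thus apply to trimmed multiclass hinge risks. They make no claim about the $0$–$1$ error or about binary linear classification.

## 4 Conclusions and perspectives

For bounded Lipschitz convex losses, a rule and a trimming level can be selected together with a dimension-free oracle inequality. The statistical and computational costs are governed by one quantity, $\alpha^2\ln(e/\alpha)/\varepsilon^2$, the information needed to undo the outliers to accuracy $\varepsilon$. The feasibility question of [1] has a positive answer at accuracy proportional to $\alpha$. At finer accuracies, every fitting algorithm has exponential worst-case cost.

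It remains to find the rates when $d$ is much smaller than $n$, and to replace the Lipschitz bound by moment conditions. We also do not know whether trimming at a level $\beta\gg\alpha$ allows $\ln(1/\alpha)$ to be replaced by $\ln(1/\beta)$ in the exponent of Theorem 3.3(a).

## 5 Appendix

### 5.1 Technical lemmas

We use four standard facts; see [3, 12].

**(F1)** Given $N$ functions with values in $[0,1]$, let $\xi=\max_f|\sqrt{P_nf}-\sqrt{Pf}|$. Then
$$E(\xi^2-n^{-1}\ln N)_+\le2/n.$$
Indeed, Hoeffding's relative entropy bound and $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$ give $\Pr(\xi^2\ge u)\le2Ne^{-nu}$.

**(F2)** Given $N$ functions with $|f|\le6$ and $Pf^2\le v$, Bernstein's inequality gives
$$E\max_f|(P_n-P)f|\le C\big(\sqrt{v\ln(2N)/n}+\ln(2N)/n\big).$$

**(F3)** Let $V$ be the maximum of $(P-P_n)f$ over finitely many functions with values in $[0,1]$. The Efron–Stein inequality gives $\operatorname{Var}V\le1/n$. Hence $E(V-EV-u)_+\le1/(4nu)$ for $u>0$.

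**(F4)** (Fano.) Let $j$ be uniform on $\{1,\dots,M\}$, and let an observation have conditional law $\mathbb P_j$. Suppose $\mathrm{KL}(\mathbb P_j,\mathbb Q)\le H$ for all $j$ and some $\mathbb Q$. A list of at most $L<M$ indices computed from the observation contains $j$ with probability at most $(H+\ln2)/\ln(M/L)$.

**Lemma 5.1.** Run (3) with convex functions $F_t$ and arbitrary vectors $v_t$. Let $G_t$ satisfy the optimality condition
$$\langle\eta G_t+w_t-u_t,\ w-w_t\rangle\ge0\quad\text{for all }w\in W,$$
as $\nabla F_t(w_t)$ does in the differentiable case. Then, for every $w\in W$,
$$\frac1m\sum_{t=1}^m\langle G_t-v_t,w_t-w\rangle\le\frac1{2\eta m}+\frac\eta{2m}\sum_{t=1}^m\|v_t\|^2.$$

**Proof.** The optimality condition gives
$$2\eta\langle G_t,w_t-w\rangle\le\|u_t-w\|^2-\|w_t-w\|^2.$$
The update gives
$$-2\eta\langle v_t,w_t-w\rangle=\|w_t-w\|^2-\|u_{t+1}-w\|^2+\eta^2\|v_t\|^2.$$
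Add these, sum over $t$, and use $\|u_1-w\|\le1$. $\square$

Write $L_{w,w'}=\ell_{w'}+\langle\nabla\ell_{w'},w-w'\rangle$ for the linearization at $w'\in W$. It is defined for all $w\in\mathbb R^d$, and $0\le\ell_w-L_{w,w'}\le3$ for $w\in W$.

Let $w_0$ minimize $P\ell_w$ over $W$, and put $D_w=\ell_w-L_{w,w_0}$. Optimality of $w_0$ and the bound $E\|(P_n-P)\nabla\ell_{w_0}\|^2\le1/n$ give
$$PD_w\le P\ell_w-P\ell_{w_0},\qquad E\sup_{w\in W}|(P_n-P)L_{w,w_0}|\le\frac3{\sqrt n}.\tag{4}$$

For the next two lemmas, fix $q\ge0$ and $A\in(0,1]$, and define
$$h_w=\min(\ell_w,q),\qquad \mu=\inf_{w\in W,\ P\tau\le A}P[(1-\tau)\ell_w+q\tau],$$
$$\mathcal S(\rho)=\{w\in W:\ S_w(q)\le A,\ Ph_w\le\mu+\rho\}.$$
Let $f_w=h_w-L_{w,w_0}=D_w-(\ell_w-q)_+$. For $w\in\mathcal S(\rho)$ we have $P(\ell_w-q)_+\le A$. Since $\mu\le P\ell_{w_0}$, (4) also gives $PD_w\le A+\rho$. Thus
$$|f_w|\le3,\qquad P|f_w|\le2A+\rho\qquad(w\in\mathcal S(\rho)).\tag{5}$$

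**Lemma 5.2.** Let $0<\rho\le A$. Suppose $N$ points of $\mathcal S(\rho)$ have functions $f_w$ at pairwise $L_2(P)$ distances greater than $30\sqrt\rho$. Then
$$\ln N\le12A^2\Lambda(A)/\rho^2.$$

**Proof.** We associate with each $w\in\mathcal S(\rho)$ a random message that carries little information but determines $f_w$ approximately. Put
$$\Lambda=\Lambda(A),\qquad m=\lceil A^2/\rho^2\rceil,\qquad \eta=\frac1{A\sqrt m},\qquad \sigma^2=\frac1{m\Lambda}.$$

*The message.* A string $\zeta_1,\dots,\zeta_m$ in $\mathcal Z\cup\{*\}$ determines a run of (3). Take $F_t(w')=P\ell_{w'}$ and $v_t=A\nabla\ell(w_t,\zeta_t)$, with $v_t=0$ when $\zeta_t=*$.

Given $w$, generate the string sequentially. Once $w_t$ is determined, let $\tau_t=1\{L_{w,w_t}>q\}$. Convexity gives $P\tau_t\le S_w(q)\le A$. Draw $\zeta_t$ from
$$A^{-1}\tau_t\,dP+(1-A^{-1}P\tau_t)\delta_*.$$
Independently, draw $J$ uniformly from $\{1,\dots,m\}$ and a standard Gaussian vector $G$. The message is $(\zeta_1,\dots,\zeta_m,J,\tilde w)$, where $\tilde w=w+\sigma G$.

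As a reference law, take independent coordinates with $\zeta_t\sim(P+\delta_*)/2$, $J$ uniform and $\tilde w\sim N(0,\sigma^2I)$. The relative entropy of the message with respect to this law is at most
$$m\ln(2/A)+1/(2\sigma^2)\le2m\Lambda.$$

*The linearization is accurate.* Let $r_t=\langle P[(1-\tau_t)\nabla\ell_{w_t}],w_t-w\rangle$. The conditional mean of $v_t$ is $P[\tau_t\nabla\ell_{w_t}]$, and $\|v_t\|\le A$. Lemma 5.1 therefore gives $Er_J\le A/\sqrt m\le\rho$. Moreover,
$$P\min(L_{w,w_t},q)=P[(1-\tau_t)\ell_{w_t}+q\tau_t]-r_t\ge\mu-r_t.$$
The function $\Delta=h_w-\min(L_{w,w_J},q)$ takes values in $[0,3]$, and we have shown that $EP\Delta\le2\rho$. Hence $EP\Delta^2\le6\rho$.

*Decoding.* Let $b=4/\sqrt m$ and $s_b(x)=\operatorname{sign}(x)(|x|-b)_+$. Define
$$\hat f=s_b\big(\min(L_{\tilde w,w_J},q)-L_{\tilde w,w_0}\big).$$
This function depends on $w$ only through the message. The argument of $s_b$ equals $f_w-\Delta+\nu$, where
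$$|\nu|\le\sigma|\langle\nabla\ell_{w_J},G\rangle|+\sigma|\langle\nabla\ell_{w_0},G\rangle|.$$
A standard normal variable $g$ satisfies $E(|g|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. As $b=4\sigma\sqrt\Lambda$, we obtain
$$EP(|\nu|-b)_+^2\le4\sigma^2e^{-2\Lambda}\le4A^2/m\le4\rho.$$

If $|y|\le b$, then $|s_b(x+y)-x|\le\min(|x|,2b)$. Since $s_b$ is $1$-Lipschitz,
$$|\hat f-f_w|\le\Delta+(|\nu|-b)_++\min(|f_w|,2b).$$
By (5), the square of the last term has $P$-mean at most $2b\cdot3A\le24\rho$. Consequently
$$EP(\hat f-f_w)^2\le3(6+4+24)\rho=102\rho.$$

With probability at least $1/2$, $\hat f$ is thus within $15\sqrt\rho$ of $f_w$, and then it identifies $w$ among the $N$ points. Fact (F4) gives $\ln N\le4m\Lambda+2\ln2\le6m\Lambda$. Finally, $m\le2A^2/\rho^2$. $\square$

**Lemma 5.3.** Suppose $\varepsilon\ge n^{-1/2}$ and $A^2\Lambda(A)\le2n\varepsilon^3$. Let $\rho\ge\varepsilon$, and let $\mathcal N\subset\mathcal S(\rho)$ be a fixed nonempty set with $\ln|\mathcal N|\le n\varepsilon$. Then
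$$E\max_{w\in\mathcal N}|(P_n-P)h_w|\le C\sqrt{\rho\varepsilon}.$$

**Proof.** By (4), we may replace $h_w$ by $f_w$. Put $\rho_j=2^j\rho$ and $\mathcal N_0=\mathcal N$. For $j\ge1$ with $\rho_j\le A$, let $\mathcal N_j$ be a maximal subset of $\mathcal N_{j-1}$ whose functions are pairwise more than $30\sqrt{\rho_j}$ apart. Let $J\ge0$ be the last index defined, so that $A<2\rho_J$. Lemma 5.2 and the hypotheses give
$$\ln(2|\mathcal N_j|)\le C4^{-j}n\varepsilon\qquad(0\le j\le J).$$

For $j<J$, link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j+1}$. Each $f_w$, $w\in\mathcal N$, is then a sum of one increment for each $j<J$ and one function indexed by $\mathcal N_J$. At stage $j$ there are at most $|\mathcal N_j|$ possible terms. They are bounded by $6$ and have second moment at most $C\rho_j$; for $j=J$ this follows from (5). By (F2), the expected maximum is at most
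$$C\sum_{j\ge0}\big(\sqrt{2^{-j}\rho\varepsilon}+4^{-j}\varepsilon\big)\le C\sqrt{\rho\varepsilon}.\qquad\square$$

The last lemma provides the geometry for the lower bounds. A *cell* is an entry of an array with $k$ rows and $s$ columns. A *word* is a set containing one cell from each row.

**Lemma 5.4.** Let $k,K\ge1$ and $s\ge16K$ be integers. Put $M=\lfloor(s/K)^{k/8}\rfloor$ and $r=1/(128K)$. There are words $V_1,\dots,V_M$, unit vectors $w^1,\dots,w^M$ in dimension at most $Ck(s+K^2\ln s)$, and linear forms $\pi_z$ (one for each cell) and $\kappa_1,\dots,\kappa_M$, with the following properties. Here $W=\operatorname{conv}\{w^1,\dots,w^M\}$, and $U$ is any set of at most $Kk$ cells.

1. Fewer than $16K$ indices $j$ satisfy $|V_j\cap U|\ge k/2$.
2. The forms $\pi_z/\sqrt k$ and $\kappa_i$ are $\sqrt2$-Lipschitz. Also $\pi_z(w^j)=1\{z\in V_j\}$, $\kappa_j(w^j)=1$, and $|\kappa_i(w^j)|\le r$ for $i\ne j$.
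3. If $w\in W$ and $\max_i\kappa_i(w)\le3r$, then $\sum_{z\notin U}\pi_z(w)\ge k/4$.
4. For $w\in W$, at most $1/r$ indices satisfy $\kappa_i(w)\ge2r$.

**Proof.** Draw the words independently and uniformly, and put $p=K/s\le1/16$. For a fixed $U$ of size $Kk$, Hoeffding's relative entropy bound gives
$$\Pr(|V_j\cap U|\ge k/2)\le(4p)^{k/2}\le p^{k/4}.$$
There are at most $(e/p)^{Kk}<p^{-2Kk}$ such sets. Property 1 therefore fails with probability less than $p^{-2Kk}(Mp^{k/4})^{16K}\le1$.

Normalized random sign vectors provide unit vectors $e_1,\dots,e_M$ in dimension at most $Cr^{-2}\ln(2M)$ with $|\langle e_i,e_j\rangle|\le r$ for $i\ne j$. Set
$$w^j=2^{-1/2}\big(k^{-1/2}1_{V_j},\,e_j\big).$$
For $w=2^{-1/2}(k^{-1/2}x,y)$, define $\pi_z(w)=x_z$ and $\kappa_i(w)=\langle e_i,y\rangle$. This gives property 2.

If $w=\sum_jp_jw^j$ is a convex combination, then $|\kappa_i(w)-p_i|\le r$. Property 4 follows. Under the hypothesis of property 3, every $p_j$ is at most $4r$. The exceptional indices in property 1 then have total weight at most $64Kr=1/2$. Every other word has at least $k/2$ cells outside $U$, which proves property 3. $\square$

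For $I\subset\{1,\dots,M\}$, define
$$B_I(w)=\max_{i\in I}(\kappa_i(w)-2r)_+,\qquad B_\emptyset=0.$$
This function is convex and $\sqrt2$-Lipschitz, and it maps $W$ into $[0,1]$. It vanishes at $w^j$ when $j\notin I$. It exceeds $r$ when $\kappa_i(w)>3r$ for some $i\in I$.

### 5.2 Proofs

**Proof of Proposition 2.1.** If $P\tau\le\alpha$, then $P[(1-\tau)1\{\ell_w>t\}]\ge(S_w(t)-\alpha)_+$. Equality holds for all $t$ when $\tau$ removes the largest losses, splitting ties if necessary. Integration gives (1).

For $\alpha\le a$, it follows that
$$\Gamma(w,\alpha)=\int_0^\lambda\max(S_w,\alpha)+\int_\lambda^\infty(S_w-\alpha)_+.$$
Each integrand is at least the corresponding one in (2). Both are equal to it when $\alpha=\min\{a,S_w(\lambda)\}$. $\square$

**Proof of Proposition 2.2.** Suppose first that $\varepsilon\le a$. Put
$$m=\lceil a^2/\varepsilon^2\rceil,\qquad b=\lceil a^{-2}\rceil,\qquad \eta=1/(a\sqrt m).$$
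Since $mb\le4/\varepsilon^2\le n$, we can form $m$ disjoint blocks $(Z_{t,i})_{i\le b}$, with empirical measures $P^{(t)}$.

For each sequence of pairs $(K_t,I_t)\in\{0,\dots,b\}\times\{1,\dots,b\}$, run (3) with
$$F_t(w')=P^{(t)}\ell_{w'},\qquad v_t=\frac{K_t}b\nabla\ell(w_t,Z_{t,I_t}),$$
and put $\bar w=m^{-1}\sum_tw_t$ in $\mathcal C$. Then
$$\ln|\mathcal C|\le m\ln(6/a^4)\le8a^2\Lambda(a)/\varepsilon^2.$$

Fix $w$ and $\tau$. We exhibit a good random member of the list. Given the data, mark each observation $Z$ independently with probability $\tau(Z)$. Let $K_t$ be the number of marks in block $t$. Let $I_t$ be uniform among the marked indices, or $1$ if there are none.

The point $w_t$ does not depend on the marks of block $t$. Given the past and the observations in that block, the mean of $v_t$ is therefore $P^{(t)}[\tau\nabla\ell_{w_t}]$. Also $E\|v_t\|^2\le a^2+a/b\le2a^2$. Lemma 5.1 and convexity give
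$$\frac1m\sum_tEP^{(t)}[(1-\tau)\ell_{w_t}]\le P[(1-\tau)\ell_w]+\frac1{2\eta m}+\eta a^2.$$

Replace one observation of block $t$ by an independent copy. The objective in (3) is $1/\eta$-strongly convex and changes by a $2/b$-Lipschitz function, so its minimizer moves by at most $2\eta/b$. Since $u_t$ is independent of the block, exchanging the observation and its copy yields
$$EP[(1-\tau)\ell_{w_t}]\le EP^{(t)}[(1-\tau)\ell_{w_t}]+2\eta/b.$$
By Jensen's inequality, the expected excess of $\bar w$ is at most $1/(2\eta m)+3\eta a^2\le4\varepsilon$.

If $a<\varepsilon$, use one block of size $n$, with $m=1$, $\eta=\sqrt n$ and $v_1=0$, and set $\mathcal C=\{w_1\}$. The same calculation with $\tau=0$ gives $EP\ell_{w_1}\le P\ell_w+3/\sqrt n$. The claim follows because trimming changes a mean loss by at most $a$. $\square$

In the next two proofs, the list $\mathcal C$ is independent of $P_n$, and we apply the lemmas conditionally on it. Put
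$$\xi(t)=\max_{w\in\mathcal C}\Big|\sqrt{S_{n,w}(t)}-\sqrt{S_w(t)}\Big|,\qquad \|\xi\|^2=\int_0^1\xi(t)^2\,dt,$$
where $S_{n,w}(t)=P_n(\ell_w>t)$. Note that $\xi(t)=0$ for $t\ge1$. The map $x\mapsto\min(x^2,a)$ is $2\sqrt a$-Lipschitz, so
$$|\min(S_{n,w},a)-\min(S_w,a)|\le2\sqrt a\,\xi\qquad(w\in\mathcal C).\tag{6}$$

**Proof of Theorem 3.1(a).** Write $\Lambda=\Lambda(\alpha)$ and $e(w)=T_\alpha(w)-T_\alpha^*$. Let $w^\circ$ minimize $T_\alpha$ on $\mathcal C(\alpha,\varepsilon)$. Proposition 2.2 gives $Ee(w^\circ)\le4\varepsilon$. We prove one bound for each entry of the minimum in $\psi_n$.

*First bound.* Take $\varepsilon=2n^{-1/2}+(\alpha^3\Lambda/n)^{1/4}$. By (4), $PD_w\le e(w)+\alpha$. Let $\xi_D=\max_{w\in\mathcal C}|\sqrt{P_nD_w}-\sqrt{PD_w}|$. Then
$$|(P_n-P)D_w|\le2\xi_D\sqrt{e(w)+\alpha}+\xi_D^2\le\tfrac12e(w)+2\sqrt\alpha\,\xi_D+3\xi_D^2.$$
By (1), $T_\alpha(w)=PL_{w,w_0}+PD_w-\int\min(S_w,\alpha)$. Using (6), we obtain
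$$|T_{n,\alpha}(w)-T_\alpha(w)|\le\tfrac12e(w)+V\qquad(w\in\mathcal C),$$
where
$$V=\sup_{w\in W}|(P_n-P)L_{w,w_0}|+2\sqrt\alpha\,(\xi_D+\|\xi\|)+3\xi_D^2.$$
It follows that $e(\hat w)\le3e(w^\circ)+4V$.

Put $h=\alpha^2\Lambda/(n\varepsilon^2)$. By (4) and (F1),
$$EV\le C\big(n^{-1/2}+\sqrt{\alpha h}+h\big).$$
Our choice of $\varepsilon$ gives $h\le\alpha^2\Lambda\le\alpha$ and $\alpha h\le\varepsilon^2$. Hence $h\le\sqrt{\alpha h}\le\varepsilon$, and $Ee(\hat w)\le C\varepsilon$. This proves the first bound for every $\theta$, since $R_{(1+\theta)\alpha}\le R_\alpha$.

*Second bound.* Let $\theta>0$. We may assume $n\alpha\ge1$, because otherwise the first bound is already $O(n^{-1/2})$. Take $\varepsilon=2n^{-1/2}+12\theta^{-1}\sqrt{\alpha\Lambda/n}$, so that $\ln|\mathcal C|\le n\theta^2\alpha/18$.

For $w\in\mathcal C$ we have $S_w\le(1+\theta/8)S_{n,w}+9\xi^2/\theta$. Therefore
$$(S_w-(1+\theta)\alpha)_+\le\Big(1+\frac\theta8\Big)(S_{n,w}-\alpha)_++\frac9\theta\Big(\xi^2-\frac{\theta^2\alpha}{18}\Big)_+.$$
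Integrate and apply (F1). Since $ET_{n,\alpha}(\hat w)\le ET_{n,\alpha}(w^\circ)\le T_\alpha^*+4\varepsilon+n^{-1/2}$, we get
$$ET_{(1+\theta)\alpha}(\hat w)\le(1+\theta/8)T_\alpha^*+C\varepsilon+\frac{18}{\theta n}.$$
The last term is at most $C\varepsilon$ because $n\alpha\ge1$. To finish, divide by $1-(1+\theta)\alpha\ge1/2$ and use
$$\Big(1+\frac\theta8\Big)\frac{1-\alpha}{1-(1+\theta)\alpha}\le\Big(1+\frac\theta8\Big)\Big(1+\frac\theta2\Big)\le1+\theta.\qquad\square$$

**Proof of Theorem 3.2(a).** We first show that, for every $a\in\mathcal A$,
$$E\,\Gamma_1(\hat w_a)\le\Gamma_a^*+\tfrac14(\Gamma_a^*-\Gamma_{4a}^*)+C\phi_n(a).\tag{7}$$
Put
$$\varepsilon=2\phi_n(a),\quad \mathcal C=\mathcal C(a,\varepsilon),\quad A=\min(4a,1),\quad e(w)=\Gamma_{2a}(w)-\Gamma_{4a}^*\ge0.$$
Then $\ln|\mathcal C|\le n\varepsilon$ and $A^2\Lambda(A)\le2n\varepsilon^3$. By (F1), $E\|\xi\|^2\le C\varepsilon$.

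*Step 1: one scale.* Fix $\rho\ge\varepsilon$ and take $q=\lambda+\rho/a$ in the definitions of $h_w$, $\mu$ and $\mathcal S$. For any $a'\ge0$, (2) can be written as
$$\Gamma_{a'}(w)=Ph_w-\int_\lambda^q\min(S_w,a')+\int_q^\infty(S_w-a')_+.\tag{8}$$

Let $w\in\mathcal C$ satisfy $e(w)\le\rho$. Then $S_w(q)\le4a$. Otherwise (2) would give
$$e(w)\ge\Gamma_{2a}(w)-\Gamma_{4a}(w)\ge2a(q-\lambda)=2\rho.$$
Next, (8) and $q\ge\lambda$ give
$$Ph_w\le\Gamma_{2a}(w)+2\rho\le\Gamma_{4a}^*+3\rho\le\mu+3\rho.$$
Thus $w\in\mathcal S(3\rho)$. Let $V_\rho$ be the maximum of $(P-P_n)h_w$ over these $w$, or zero if there are none. Lemma 5.3 gives $E[V_\rho\mid\mathcal C]\le C\sqrt{\rho\varepsilon}$.

On $[q,\infty)$ we have
$$S_w-S_{n,w}\le2\sqrt{S_w}\,\xi\le4\sqrt a\,\xi\le a+4\xi^2.$$
Hence $(S_w-2a)_+\le(S_{n,w}-a)_++4\xi^2$ there. On $[\lambda,q]$, use (6) and the Cauchy–Schwarz inequality. Comparing (8) at $a'=2a$ with its empirical version at $a'=a$ gives
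$$\Gamma_{2a}(w)-\Gamma_{n,a}(w)\le V_\rho+2\sqrt\rho\,\|\xi\|+4\|\xi\|^2.\tag{9}$$

*Step 2: all scales.* Let $\rho_i=2^i\varepsilon$ and
$$V=\sum_{i\ge0}\big(V_{\rho_i}-E[V_{\rho_i}\mid\mathcal C]-\rho_i/30\big)_+.$$
By (F3), $EV\le C/(n\varepsilon)\le C\varepsilon$.

For $w\in\mathcal C$, apply (9) with the smallest $\rho_i\ge e(w)$, so that $\rho_i\le2e(w)+\varepsilon$. We have $E[V_{\rho_i}\mid\mathcal C]\le\rho_i/30+C\varepsilon$ and $2\sqrt{\rho_i}\|\xi\|\le\rho_i/30+30\|\xi\|^2$. Consequently,
$$\Gamma_{2a}(w)\le\Gamma_{n,a}(w)+\tfrac15e(w)+V+34\|\xi\|^2+C\varepsilon\qquad(w\in\mathcal C).$$

Let $w^\circ$ minimize $\Gamma_a$ on $\mathcal C$. By (2) and Proposition 2.2,
$$E\Gamma_{n,a}(\hat w_a)\le E\Gamma_{n,a}(w^\circ)\le\Gamma_a^*+4\varepsilon+n^{-1/2}.$$
The last two displays give $Ee(\hat w_a)\le\frac54(\Gamma_a^*-\Gamma_{4a}^*)+C\varepsilon$. Since $\Gamma_1\le\Gamma_{2a}$, this proves (7).

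*Step 3: selection.* The quantity $a^2\Lambda(a)$ decreases by a factor of at least $6$ at each step of the grid. By the choice of the last grid point, $\sum_{a\in\mathcal A}1/\phi_n(a)\le C\sqrt n$. Apply (F3) to each function $\min(\ell_{\hat w_{a'}},\lambda)$ on the third sample. For every $a\in\mathcal A$,
$$E\Gamma_1(\hat w)\le E\Gamma_1(\hat w_a)+\phi_n(a)+\sum_{a'\in\mathcal A}\frac1{4n\phi_n(a')}\le E\Gamma_1(\hat w_a)+C\phi_n(a).$$

The function $\Gamma(\hat w,\cdot)$ is $1$-Lipschitz and is minimized at $S_{\hat w}(\lambda)$. Estimating that level on the fourth sample therefore costs at most $n^{-1/2}$. Thus, for an absolute constant $C_1$ and all $a\in\mathcal A$,
$$E\Gamma(\hat w,\hat\alpha)\le\Gamma_a^*+\tfrac14(\Gamma_a^*-\Gamma_{4a}^*)+C_1\phi_n(a).$$

Choose $a\in\mathcal A$ to minimize $\Gamma_a^*+2C_1\phi_n(a)$. If $a=1$, then $\Gamma_a^*=\Gamma_{4a}^*$. Otherwise $4a\in\mathcal A$ and $\phi_n(4a)\le3\phi_n(a)$, so minimality gives $\Gamma_a^*-\Gamma_{4a}^*\le4C_1\phi_n(a)$. In both cases,
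$$E\Gamma(\hat w,\hat\alpha)\le\min_{a\in\mathcal A}\{\Gamma_a^*+2C_1\phi_n(a)\}.$$
For any $w\in W$ and $\alpha\in[0,1]$, the smallest grid point $a\ge\alpha$ satisfies $\Gamma_a^*\le\Gamma(w,\alpha)$ and $\phi_n(a)\le3\phi_n(\alpha)$. $\square$

**Proof of Theorem 3.1(b).** It suffices to treat the two summands of $\psi_n$ separately. Write $\Lambda=\Lambda(\alpha)$.

*The term $n^{-1/2}$.* Take an array with $N=16n$ rows and $16$ columns. Let $W$ consist of the arrays $w=N^{-1/2}x$, where every row of $x$ is a probability vector. For a cell $z$, set $\ell(w,z)=N^{-1/2}(1-x_z)$. Let $P$ be uniform on a uniformly chosen word. Some $w$ then has zero loss almost surely.

At least $15/16$ of the rows are unobserved. In each of them the true cell is uniform given the data, and at most two cells have $x_z\ge1/2$. Hence $ES_{\hat w}(t)\ge\frac{15}{16}\cdot\frac78>\frac34$ for $t<1/(2\sqrt N)$. By (1) and Jensen's inequality,
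$$ET_{1/2}(\hat w)\ge\frac1{32\sqrt n}.\tag{10}$$
This suffices because $(1+\theta)\alpha\le1/2$.

*The second term.* Put $\delta_0=(\Lambda/(n\alpha))^{1/4}$ and $\delta=\max(\delta_0,144\theta)$. The minimum in $\psi_n$ is at most $144\alpha\delta_0^2/\delta$. If $\delta>1$, it is covered by (10), since $\alpha\delta_0^2\le n^{-1/2}$.

Assume $\delta\le1$. Apply Lemma 5.4 with
$$K=2,\qquad s=\lceil8/\alpha\rceil,\qquad k=\lceil50\delta^2/\delta_0^4\rceil.$$
Here $1\le\delta^2/\delta_0^4\le n\alpha$, so the dimension is at most $Cn$. Put $a=1/(4s)$, which lies in $[\alpha/36,\alpha/32]$.

The sample space consists of the cells and two further points, with constant losses $1$ and $0$. A cell $z$ has loss
$$\ell(w,z)=\tfrac14\big(\pi_z(w)/\sqrt k+B_{\{i:\,z\in V_i\}}(w)\big).$$
Under $P_j$, each cell of $V_j$ has mass $a/k$, and every other cell has mass $(1+\delta)a/k$. The total mass of the cells is at most $1/2$ and does not depend on $j$. The point with loss $1$ has mass $\alpha-a$, and the point with loss $0$ has the remaining mass.

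At $w^j$, the loss is positive on a set of $P_j$-mass $\alpha$. Thus $R_\alpha^*=0$.

Consider trimming at level $(1+\theta)\alpha$. After the point with loss $1$ is removed, the mass left for trimming cells is $a+\theta\alpha\le a(1+\delta/4)$. Given $w$, let $i$ maximize $\kappa_i(w)$.

* Suppose $\kappa_i(w)\le3r$. Every cell has mass at least $a/k$. By (1), the retained loss is at least $a/k$ times the sum of all but the $2k$ largest cell losses. By property 3, this is at least $a/(16\sqrt k)$.
* Suppose $\kappa_i(w)>3r$ and $|V_i\cap V_j|<k/2$. The loss exceeds $r/4$ on $V_i$, and $P_j(V_i)\ge a(1+\delta/2)$. The retained loss is at least $ra\delta/16$.

Since $\delta\ge\delta_0$, both quantities are at least $c\alpha\delta_0^2/\delta$. An estimator that does better must therefore give an index $i$ with $|V_i\cap V_j|\ge k/2$. By property 1, this places $j$ in a list of at most $32$ indices.

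Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_j^n,P_1^n)\le2na\delta^2\le\frac{\Lambda\delta^2}{16\delta_0^4}.$$
On the other hand,
$$\ln(M/32)\ge k\Lambda/8-\ln64\ge2\Lambda\delta^2/\delta_0^4.$$
By (F4), the list contains a uniformly chosen $j$ with probability at most $1/2$. The expected retained loss is therefore at least $c\alpha\delta_0^2/\delta$ for some $j$, and so is the expected trimmed risk. $\square$

**Proof of Theorem 3.2(b).** Since $\Gamma(\hat w,\hat\alpha)\ge\Gamma_1(\hat w)$, it suffices to bound the latter.

In the problem used for (10), all losses are at most $1/4\le\lambda$, and $\Gamma_1^*=0$ is attained without trimming. This gives the term $n^{-1/2}$.

Put $\Lambda=\Lambda(\alpha)$ and $u=n\alpha/\Lambda$. If $u<1$, then $\alpha^2\Lambda/n\le(\alpha\Lambda/n)^{3/2}\le n^{-3/2}$, and we are done. Otherwise apply Lemma 5.4 with
$$K=1,\qquad s=\lceil16/\alpha\rceil,\qquad k=\lceil20u^{2/3}\rceil.$$
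The dimension is at most $Cn$. Put $\omega=1/(s\sqrt k)$. Under $P_j$, an observation is:

* with probability $1/2$, a uniform cell $z$, with loss $\lambda+(\pi_z(w)-\frac12)/(4\sqrt k)$;
* with probability $\omega$, a uniform subset $I$ of $\{1,\dots,M\}\setminus\{j\}$, with loss $B_I(w)/4$;
* otherwise, a point with loss zero.

On $W$, the values $\pi_z$ in each row form a probability vector. Also $\min(x,\frac12)=\frac x2+\frac12\min(x,1-x)$. Therefore
$$\Gamma_1(w)=\text{constant}+\frac1{16sk^{3/2}}\sum_z\min\{\pi_z(w),1-\pi_z(w)\}+\frac\omega4E_IB_I(w).$$
Both nonconstant terms are nonnegative and vanish at $w^j$. Hence $w^j$ is optimal, at the level $S_{w^j}(\lambda)=1/(2s)\le\alpha$.

Given $w$, let $i$ maximize $\kappa_i(w)$. If $\kappa_i(w)\le3r$, apply property 3 to $U=\{z:\pi_z(w)>1/2\}$, which has at most $k$ elements. The excess of $w$ is then at least $\omega/64$. If $\kappa_i(w)>3r$ and $i\ne j$, the excess is at least $\omega r/8$. Thus an excess below $\omega r/8$ identifies $j$.

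Let $Q$ be defined as $P_j$, but with $I$ uniform among all subsets of $\{1,\dots,M\}$. Then
$$\mathrm{KL}(P_j^n,Q^n)=n\omega\ln2\le u^{2/3}\Lambda/70,\qquad \ln M\ge k\Lambda/8-\ln2\ge1.8\,u^{2/3}\Lambda.$$
By (F4), a uniformly chosen $j$ is identified with probability at most $1/2$. For some $j$, the expected excess is therefore at least $c\omega\ge c(\alpha^2\Lambda/n)^{1/3}$. $\square$

**Proof of Theorem 3.3.** (a) No smoothing is needed here. One run performs $m$ steps of (3), with $F_t(w')=P_n\ell_{w'}$ and $\eta=1/(\alpha\sqrt m)$.

At $w_t$, choose subgradients $g_{t,i}$ of the $n$ losses, of norm at most $1$, whose mean satisfies the optimality condition of Lemma 5.1. They exist by the sum rule applied to the Lipschitz convex extensions. By convexity, the germs returned by the fit suffice to choose them. Draw $I_t$ uniformly from $\{1,\dots,n\}$ and set $v_t=\alpha g_{t,I_t}$. One further fit, with $\Omega$ finite only at $\bar w=m^{-1}\sum_tw_t$, evaluates $T_{n,\alpha}(\bar w)$.

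Let $(w,\tau)$ attain $T_{n,\alpha}^*$, with $P_n\tau=\alpha$. Suppose for the moment that each $I_t$ equals $i$ with probability $\tau(z_i)/(n\alpha)$. Lemma 5.1 and convexity then give
$$ET_{n,\alpha}(\bar w)\le EP_n[(1-\tau)\ell_{\bar w}]\le T_{n,\alpha}^*+\alpha/\sqrt m.$$
The excess is nonnegative, so it is at most $\varepsilon$ with probability at least $1/2$.

This law of $(I_1,\dots,I_m)$ has density at most $\alpha^{-m}$ with respect to the uniform law. An actual run therefore succeeds with probability at least $\alpha^m/2$. Perform $\lceil2\alpha^{-m}\ln(1/\delta)\rceil$ independent runs and keep the best.

(b) Apply Lemma 5.4 with
$$s=\lceil1/\alpha\rceil,\qquad K=\lceil\beta s\rceil,\qquad k=\lfloor(\alpha/(130\varepsilon))^2\rfloor.$$
This is permitted because $K\le2\beta s\le s/16$. Instance $j$ has $n=ks$ observations, one for each cell, with losses
$$\tfrac14\big(\pi_z(w)/\sqrt k+B_{\{1,\dots,M\}\setminus\{j\}}(w)\big).$$
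At $w^j$ only $k\le\alpha n$ losses are positive, so $T_{n,\alpha}^*=0$.

If $\max_i\kappa_i(w)\le3r$, property 3 gives $T_{n,\beta}(w)\ge1/(16s\sqrt k)$. If $\kappa_i(w)>3r$ for some $i\ne j$, then $T_{n,\beta}(w)\ge r/8\ge1/(64s)$. Both bounds are at least $\alpha/(128\sqrt k)>\varepsilon$. A successful output must therefore satisfy $\kappa_j(w)>3r$.

Fix the random choices of the algorithm, and run it on the reference instance in which the bump is $B_{\{1,\dots,M\}}$. The fits and the output give at most $N+1$ points. By property 4, all but at most $128K(N+1)$ indices $j$ satisfy $\kappa_j<2r$ at every one of these points.

For such an index, the losses of instance $j$ agree with the reference losses near each point. A local minimizer of a strictly convex objective is its unique global minimizer. By induction, the algorithm receives the same answers on instance $j$, returns the same output, and fails.

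Averaging over $j$ and the random choices gives $128K(N+1)/M\ge1/2$. The result follows from $K\le4\beta/\alpha$, $M\ge\frac12(2\beta)^{-k/8}$ and $k\ge c\alpha^2/\varepsilon^2$. $\square$
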